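\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Rm}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\ca}{\mathrm{cart}_k}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}

\title{Plane waves, Cartesian maps, and polyconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the theorem of Bernard and Bessi on minimizers of
polyconvex integrals among Cartesian maps between manifolds. Weak limits of
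minors are identified by testing against oscillating exponentials, which
reduces the question to differentiating a plane wave. The rest is the direct
method in $L^1$.

\medskip
\noindent\textbf{R\'esum\'e.}
Nous red\'emontrons bri\`evement le th\'eor\`eme d'existence de Bernard et
Bessi. L'identification des limites faibles des mineurs se ram\`ene \`a la
d\'erivation d'une onde plane.

\medskip
\noindent\textbf{Riassunto.}
Ridimostriamo brevemente il teorema di esistenza di Bernard e Bessi.
L'identificazione dei limiti deboli dei minori si riduce a derivare un'onda
piana.

\section{Introduction}

Let $N$ be the interior of a compact $n$-dimensional Riemannian manifold
$\bar N$, each component of which has non-empty boundary. Its volume measure
$\d t$ is normalized to have mass one. Let $M$ be a complete
$m$-dimensional Riemannian manifold, and let $1\leq k\leq\min(m,n)$. The
problem is to find a map $u:N\to M$, with given boundary values, for which
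$$
\int_N L(t,u,\d u)\,\d t
$$
is least. The integrand takes values in $\Rm\cup\{+\infty\}$. It is defined
on the manifold $J^1(N,M)$ of triples $(t,x,v)$, where $v$ belongs to the
space $\mL(T_tN,T_xM)$ of linear maps. We gather the minors of $v$ up to
order $k$ in one vector
$$
\Lambda(v)=(v,\wedge_2v,\ldots,\wedge_kv)\in
W_{t,x}:=\prod_{l=1}^k\mL(\wedge_lT_tN,\wedge_lT_xM),
$$
and set $\|w\|=\sum_l\|w_l\|$ and $r_k(v)=1+\|\Lambda(v)\|$. There are three
hypotheses on $L$.

\medskip\noindent
\textbf{Convexity:} $L$ is $k$-convex if $L(t,x,v)=\sL(t,x,\Lambda(v))$,
where $\sL$ is Borel and each
$\sL(t,x,\cdot):W_{t,x}\to\Rm\cup\{+\infty\}$ is convex.

\medskip\noindent
\textbf{Regularity:} $L$ is a normal integrand if it is Borel and
$L(t,\cdot,\cdot)$ is lower semi-continuous for almost every $t$.

\medskip\noindent
\textbf{Coercivity:} $L$ is $k$-superlinear if
$L(t,x,v)\geq\Phi(\|\Lambda(v)\|)$, where $\Phi$ is bounded below and
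$\Phi(s)/s\to\infty$ as $s\to\infty$.

\medskip
The competitors are the Cartesian maps with the same boundary values as a
given Cartesian map $u_0$. They form a class
$\ca(N,M;u_0)\subset\ca(N,M)\subset W^{1,1}(N,M)$, whose definition is
recalled in Section \ref{generalized}. This note gives a simpler proof of the
main result of Bernard and Bessi \cite{BB}.\footnote{Two conventions made
above are tacit in \cite[Section 3]{BB}. The normalization $L\geq0$ used
there presupposes a lower bound, and the vector field of divergence one used
there exists only if every component of $\bar N$ has boundary.}

\begin{thm}[Bernard--Bessi]\label{main}
Suppose that the normal integrand $L$ is $k$-convex and $k$-superlinear, and
that $u_0\in\ca(N,M)$ satisfies $\int_NL(t,u_0,\d u_0)\,\d t<\infty$. Then
$u\mapsto\int_NL(t,u,\d u)\,\d t$ attains its minimum on $\ca(N,M;u_0)$.
\end{thm}

Results of this kind go back to Ball \cite{Ba}. The main difficulty is to show
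that weak $L^1$ limits of minors are the minors of the limit map. The usual
induction writes a minor as a product of a gradient and of smaller minors,
but here the two factors are merely integrable. Giaquinta, Modica and
Sou\v cek, who introduced Cartesian maps, overcome this with the
Federer--Fleming closure theorem, see \cite[Section 3.3.2]{GMS}. Arguments
without currents, in related Euclidean settings, are due to M\"uller
\cite{Mu1} and to Fusco and Hutchinson \cite{FH}; see also the div-curl lemma
of \cite{CDM}, which rests on biting and Lipschitz truncation. The closest
proof to ours is that of \cite{BB}. It minimizes in a space of Young
measures, embeds $M$ by Nash's theorem, and identifies the minors by blowing
up the whole map.

We replace the closure theorem by a product rule for one scalar function,
Lemma \ref{wave}. Its proof takes a paragraph and uses only the continuity of
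translations in $L^1$. We never rescale a map with values in $M$. Hence we
need neither an embedding of $M$, nor the stability of Cartesian maps under
composition, nor a uniqueness lemma for distributional minors. Young measures
occur only in the definition of the class. The Kantorovich--Rubinstein space,
disintegration, the Scorza-Dragoni theorem and the approximation of normal
integrands all give way to an argument with finite convex combinations. No
semi-continuity theorem is quoted, and $\sL$, unlike $L$, need not be lower
semi-continuous or coercive.

Several ideas are borrowed. Identifying minors by rescaling at a typical
point is done in \cite[Section 2.3]{BB}, and is in the spirit of M\"uller's
identity $\mathrm{Det}=\det$ \cite{Mu2}, see also \cite{DG}. Composing with
bounded functions is the renormalization of DiPerna and Lions \cite{DL}, and
matching frequency with scale is the usual way to derive an eikonal equation.
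Semi-continuity by convex combinations is classical, see \cite{Be}, \cite{Ce}
and \cite[Chapter VIII]{ET}. The cut-off argument in Proposition
\ref{compact} is adapted from \cite[Section 3]{BB}. What we have not found in
the literature is the reduction of the closure property to Lemma \ref{wave},
together with its proof by plane waves.

Section \ref{generalized} identifies the minors, Section \ref{compactsect}
extracts limits from sequences of bounded energy, and Section
\ref{conclusion} puts the two together. We first fix some notation.

\subsection{Some notation and standard facts}\label{notation}

Besides basic measure theory, we use four textbook theorems.
\begin{itemize}
\item \emph{Rellich:} a bounded sequence in $W^{1,1}(N,\Rm)$ has an almost
everywhere convergent subsequence.
\item \emph{Dunford--Pettis:} a bounded subset of $L^1(N,\Rm^d)$ is
relatively weakly sequentially compact if and only if it is uniformly
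integrable.
\item \emph{Mazur:} the weak limit of a sequence in a Banach space is a strong
limit of convex combinations of its terms.
\item \emph{Carath\'eodory:} a point in the convex hull of a subset of
$\Rm^d$ is a convex combination of $d+1$ points of this subset.
\end{itemize}

We fix a countable set $\mD\subset C_c^\infty(M)$ which is dense for the norm
$\sup|f|+\sup\|\d f\|$. It separates the points of the one-point
compactification $M\cup\{\infty\}$, and its differentials span every
cotangent space of $M$.

Measurable maps are taken to be Borel. Given such a map $u:N\to M$, we define
\emph{frames adapted to $u$} as follows. Take a Borel orthonormal frame of
$TN$. Take also open sets $V_1,V_2,\ldots$ covering $M$, and Borel orthonormal
frames $e^1,e^2,\ldots$ of $TM$ with $e^a$ smooth on $V_a$. At $(t,x)$, use
the frame $e^a(x)$, where $a$ is the least index with $u(t)\in V_a$. Then $v$
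becomes a matrix, and all the spaces $W_{t,x}$ are identified isometrically
with one space $W$. The identification is Borel in $(t,x)$ and, for each $t$,
continuous in $x$ near $u(t)$.

\section{Generalized maps}\label{generalized}

The classes of integrands and maps defined in this section are those of
\cite{BB}.

\subsection{Null-Lagrangians}

Let $\mA_k$ be the space of functions $F(t,x,v)=\sF(t,x,\Lambda(v))$ such
that $F/r_k$ is bounded and $\sF$ is continuous and affine in its last
variable. In frames adapted to a map $u$,
\begin{equation}\label{coef}
\sF(t,x,w)=c_0(t,x)+c(t,x)\cdot w,
\end{equation}
with coefficients that are continuous in $x$ near $u(t)$. They are also
bounded. Indeed, the constant $1$ and the minors are linearly independent
polynomials. So there are finitely many matrices $v^a$ for which the vectors
$(1,\Lambda(v^a))$ form a basis of $\Rm\times W$, and each $F(t,x,v^a)$ is
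bounded.

The space $\mN_k$ of \emph{null-Lagrangians} consists of those $F\in\mA_k$
which vanish for $t$ outside a compact subset of $N$ and satisfy
$\int_NF(t,y,\d y)\,\d t=0$ for every $C^1$ map $y:N\to M$.

Let $\chi$ be a bounded smooth function on $M$ with bounded differential, and
$U$ a smooth vector field on $\bar N$. Then
$$
F_{\chi,U}(t,x,v):=\chi(x)\dv U(t)+\d\chi_x\circ v\cdot U(t)
$$
belongs to $\mA_k$. When $U$ has compact support in $N$, it belongs to $\mN_k$
by the divergence theorem. By definition, a measurable map $u$ is in
$W^{1,1}(N,M)$ if there is an integrable
$\d u(t)\in\mL(T_tN,T_{u(t)}M)$ such that
$\int_NF_{\chi,U}(t,u,\d u)\,\d t=0$ for all $\chi$ and all compactly
supported $U$. This says that $\d(\chi\circ u)=\d\chi_u\circ\d u$ in the sense
of distributions.

\subsection{Generalized maps and Cartesian maps}

\begin{defn}
A generalized map over a measurable map $u:N\to M$ is a Borel probability
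measure $\eta$ on $J^1(N,M)$, with marginal $\d t$ on $N$ and carried by
$\{x=u(t)\}$, such that $\int r_k\,\d\eta<\infty$ and $\int F\,\d\eta=0$ for
all $F\in\mN_k$. We write $u\in\ca(N,M)$ if such a measure exists. Given
$u_0\in\ca(N,M)$, we write $u\in\ca(N,M;u_0)$ if it can be chosen so that
$\int F_{\chi,U}\,\d\eta=\int_NF_{\chi,U}(t,u_0,\d u_0)\,\d t$ for all $\chi$
and $U$, with no condition on the support of $U$.
\end{defn}

The existence of $\d u_0$ follows from the first assertion of Corollary
\ref{cart} below. By a \emph{field over $u$} we mean an integrable function
$g(t)=(g_1(t),\ldots,g_k(t))\in W_{t,u(t)}$. We call it \emph{closed} if
$$
\int_N\sF(t,u,g)\,\d t=0\qquad\text{for all }F\in\mN_k .
$$
The following is the structure theorem of \cite{BB}, stated for fields.

\begin{thm}\label{structure}
If $g$ is a closed field over a measurable map $u$, then
$u\in W^{1,1}(N,M)$ and $g=\Lambda(\d u)$ almost everywhere.
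\end{thm}

It allows us to dispense with measures from now on.

\begin{cor}\label{cart}
A map $u$ is in $\ca(N,M)$ if and only if $u\in W^{1,1}(N,M)$ and
$\Lambda(\d u)$ is a closed field. It is in $\ca(N,M;u_0)$ if and only if, in
addition,
\begin{equation}\label{boundary}
\int_NF_{\chi,U}(t,u,\d u)\,\d t=\int_NF_{\chi,U}(t,u_0,\d u_0)\,\d t
\qquad\text{for all }\chi,\ U.
\end{equation}
\end{cor}

\begin{proof}
For sufficiency, let $\eta$ be the image of $\d t$ under
$t\mapsto(t,u(t),\d u(t))$. Conversely, let $\eta$ be a generalized map over
$u$. In adapted frames, the $W$-valued measure
$E\mapsto\int_{\{t\in E\}}\Lambda(v)\,\d\eta$ has a density $g$ with respect
to $\d t$. By (\ref{coef}), $\int F\,\d\eta=\int_N\sF(t,u,g)\,\d t$ for all
$F\in\mA_k$. Thus $g$ is closed, so $g=\Lambda(\d u)$, and both assertions
follow.
\end{proof}

Theorem \ref{structure} comes from the following product rule. For locally
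integrable forms $\omega$ and $\omega'$ of degrees $l-1$ and $l$, the equation
$\d\omega=\omega'$ means that
$\int\omega'\wedge\theta+(-1)^{l-1}\omega\wedge\d\theta=0$ for every smooth
compactly supported $(n-l)$-form $\theta$.

\begin{lem}\label{wave}
Let $B\subset\Rm^n$ be open, let $\phi\in W^{1,1}_{\rm loc}(B,\Rm)$, and let
$\alpha$ and $\beta$ be locally integrable forms on $B$ of degrees $l-1$ and
$l$. If
\begin{equation}\label{osc}
\d(e^{\I s\phi}\alpha)=\I s\,e^{\I s\phi}\beta\qquad\text{for all }s>0,
\end{equation}
then $\beta=\d\phi\wedge\alpha$ almost everywhere.
\end{lem}

\begin{proof}
For $t$ in an open set $B'\Subset B$, $z$ in the unit ball $Z$, and small
$\epsilon>0$, put
$$
\phi_\epsilon=\frac{\phi(t+\epsilon z)-\phi(t)}{\epsilon},\qquad
\alpha_\epsilon=\alpha(t+\epsilon z),\qquad
\beta_\epsilon=\beta(t+\epsilon z),
$$
where forms are identified with their coefficients. We have
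$\phi_\epsilon=\int_0^1\d\phi(t+\tau\epsilon z)\cdot z\,\d\tau$ almost
everywhere. So, by continuity of translations, the three functions converge
in $L^1(B'\times Z)$ to $\d\phi(t)\cdot z$, $\alpha(t)$ and $\beta(t)$. Along
some sequence $\epsilon\to0$, they therefore converge in $L^1(Z)$ for almost
every $t$. Fix such a $t$. Take $s=1/\epsilon$ in (\ref{osc}) and multiply by
the constant $e^{-\I\phi(t)/\epsilon}$. In the variable $z$, the equation
becomes
$$
\d_z(e^{\I\phi_\epsilon}\alpha_\epsilon)=\I\,e^{\I\phi_\epsilon}\beta_\epsilon .
$$
Since $\tau\mapsto e^{\I\tau}$ is bounded and Lipschitz, and $\alpha(t)$,
$\beta(t)$ do not depend on $z$, both products converge in $L^1(Z)$. Hence
$$
\d_z\big(e^{\I\,\d\phi(t)\cdot z}\,\alpha(t)\big)
=\I\,e^{\I\,\d\phi(t)\cdot z}\,\beta(t).
$$
The left side is the derivative of a plane wave, and equals
$\I\,e^{\I\,\d\phi(t)\cdot z}\,\d\phi(t)\wedge\alpha(t)$.
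\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Testing with $F_{\chi,U}$, for compactly supported $U$, gives
$u\in W^{1,1}(N,M)$ and $g_1=\d u$. Let $2\leq l\leq k$, and suppose that
$g_{l-1}=\wedge_{l-1}\d u$. Take $f_1,\ldots,f_l\in\mD$ and $s>0$, and
consider the compactly supported forms
$$
\omega=e^{\I sf_1}\,\d f_2\wedge\cdots\wedge\d f_l,\qquad
\d\omega=\I s\,e^{\I sf_1}\,\d f_1\wedge\cdots\wedge\d f_l
$$
on $M$. Let $B\subset N$ be an oriented coordinate ball with volume form
$\Omega$, and let $\theta$ be a smooth $(n-l)$-form with compact support in
$B$. Define $F$ by
$$
F(t,x,v)\,\Omega_t=(\d\omega_x\circ\wedge_lv)\wedge\theta_t
+(-1)^{l-1}(\omega_x\circ\wedge_{l-1}v)\wedge\d\theta_t
$$
for $t\in B$, and by $0$ elsewhere. Its real and imaginary parts are in
$\mA_k$, and we check that they are in $\mN_k$. For a $C^1$ map $y$, the form
$F(t,y,\d y)\,\Omega$ is an expression in the real functions
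$y_a=f_a\circ y$ and their first derivatives. For smooth functions $y_a$,
this expression is
$\d(e^{\I sy_1}\d y_2\wedge\cdots\wedge\d y_l\wedge\theta)$, whose integral
is zero. The $C^1$ case follows by mollifying the $y_a$.

Since $g$ is closed, $\int_N\sF(t,u,g)\,\d t=0$ for every $\theta$ and $s$.
This is exactly (\ref{osc}) on $B$, with
$$
\phi=f_1\circ u,\qquad
\alpha=(\d f_2\wedge\cdots\wedge\d f_l)_u\circ g_{l-1},\qquad
\beta=(\d f_1\wedge\cdots\wedge\d f_l)_u\circ g_l .
$$
Lemma \ref{wave} and the induction hypothesis give, almost everywhere on $B$,
$$
(\d f_1\wedge\cdots\wedge\d f_l)_u\circ g_l=\d\phi\wedge\alpha
=(\d f_1\wedge\cdots\wedge\d f_l)_u\circ\wedge_l\d u .
$$
The countably many forms $\d f_1\wedge\cdots\wedge\d f_l$ span
$\wedge_lT_x^*M$ at every $x$, so $g_l=\wedge_l\d u$ almost everywhere.
\end{proof}

\section{Boundary conditions and compactness}\label{compactsect}

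We extract a limit first from the maps, then from their minors.

\begin{prop}\label{compact}
A sequence $(u_j)_{j\geq1}$ in $\ca(N,M;u_0)$ with
$\sup_j\int_N\|\d u_j\|\,\d t<\infty$ has a subsequence which converges almost
everywhere to a measurable map $u:N\to M$.
\end{prop}

\begin{proof}
By Rellich's theorem and a diagonal extraction, we may suppose that
$f\circ u_j$ converges almost everywhere for each $f\in\mD$. Since $\mD$
separates the points of the compact space $M\cup\{\infty\}$, the maps $u_j$
converge almost everywhere to some $u:N\to M\cup\{\infty\}$. It remains to see
that $E=\{u=\infty\}$ is negligible.

Because $M$ is complete, there are $\chi_R\in C_c^\infty(M,[0,1])$ with
$\chi_R\to1$ pointwise and $\sup\|\d\chi_R\|\to0$ as $R\to\infty$. (Smooth the
compactly supported functions $\max(0,1-\operatorname{dist}(\cdot,K_R)/R)$,
where the compact sets $K_R$ exhaust $M$.) For each smooth vector field $U$ on
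$\bar N$, equation (\ref{boundary}) gives
$$
\Big|\int_N\big(\chi_R(u_j)-\chi_R(u_0)\big)\dv U\,\d t\Big|
\leq C\sup\|\d\chi_R\|,
$$
with $C$ independent of $j$ and $R$. Letting $j\to\infty$ and then
$R\to\infty$, we find $\int_E\dv U\,\d t=0$. Compactly supported fields $U$
show that the indicator function of $E$ has zero derivative. Up to a null set,
$E$ is thus a union of components of $N$. But each component of $\bar N$
carries a field $U$ with non-zero flux through its boundary, so this union is
empty.
\end{proof}

\begin{prop}\label{lsc}
Let $L$ be as in Theorem \ref{main}. Suppose that $u_j\in W^{1,1}(N,M)$
converges almost everywhere to $u:N\to M$, and that
$\int_NL(t,u_j,\d u_j)\,\d t\to I<\infty$. Then there is a field $g$ over $u$
such that, along a subsequence,
\begin{equation}\label{affine}
\int_NF(t,u_j,\d u_j)\,\d t\longrightarrow\int_N\sF(t,u,g)\,\d t
\qquad\text{for all }F\in\mA_k,
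\end{equation}
and
\begin{equation}\label{ineq}
\int_N\sL(t,u,g)\,\d t\leq I .
\end{equation}
\end{prop}

\begin{proof}
Adding a constant, we suppose that $L\geq0$. Work in frames adapted to $u$,
and put $w_j=\Lambda(\d u_j)$ and $L_j=L(t,u_j,\d u_j)$. By superlinearity,
the functions $w_j:N\to W$ are bounded in $L^1$ and uniformly integrable.
Passing to a subsequence, we have $w_j\rightharpoonup g$ weakly in $L^1$.

Let $F\in\mA_k$. By (\ref{coef}),
$$
|\sF(t,u_j,w_j)-\sF(t,u,w_j)|\leq\delta_j(t)\,(1+\|w_j\|),
$$
where the $\delta_j$ are uniformly bounded and tend to $0$ almost everywhere.
The integral of the right side tends to $0$, by Egorov's theorem and uniform
integrability. Weak convergence gives
$\int_N\sF(t,u,w_j)\,\d t\to\int_N\sF(t,u,g)\,\d t$, and (\ref{affine})
follows.

By Mazur's lemma there is, for each $p$, a finite convex combination
$(\bar w_p,\bar L_p)$ of the pairs $(w_j,L_j)$, $j\geq p$, with
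$\|\bar w_p-g\|_{L^1}\leq2^{-p}$. Set $h=\liminf\bar L_p$. Fatou's lemma
gives $\int_Nh\,\d t\leq I$, so (\ref{ineq}) will follow if
$\sL(t,u,g)\leq h$ almost everywhere.

For almost every $t$, we have $u_j(t)\to u(t)$ and $\bar w_p(t)\to g(t)$, the
numbers $h(t)$ and $L_j(t)$ are finite, and $L(t,\cdot,\cdot)$ is lower
semi-continuous. Fix such a $t$. Carath\'eodory's theorem in $W\times\Rm$
provides convex combinations with a fixed number of terms,
$$
\big(\bar w_p(t),\bar L_p(t)\big)=\sum_{a=1}^{\dim W+2}\lambda_p^a\,
\big(\Lambda(v_p^a),L(t,x_p^a,v_p^a)\big),
$$
where each $(x_p^a,v_p^a)$ is one of the $(u_j(t),\d u_j(t))$, $j\geq p$. In
particular, $x_p^a\to u(t)$. Pass to a subsequence along which
$\bar L_p(t)\to h(t)$, $\lambda_p^a\to\lambda^a$, and each $v_p^a$ either
converges to some $v^a$ or tends to infinity. In the second case,
superlinearity gives
$$
\lambda_p^a\,r_k(v_p^a)\leq
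\bar L_p(t)\,\frac{r_k(v_p^a)}{L(t,x_p^a,v_p^a)}\longrightarrow0 .
$$
So $v_p^a\to v^a$ whenever $\lambda^a>0$, and
$\lambda_p^a\Lambda(v_p^a)\to0$ whenever $\lambda^a=0$. Consequently $g(t)$ is
the convex combination $\sum_{\lambda^a>0}\lambda^a\Lambda(v^a)$. Using first
the convexity of $\sL$, then the lower semi-continuity of $L\geq0$, we obtain
\[
\sL(t,u(t),g(t))\leq\sum_{\lambda^a>0}\lambda^aL(t,u(t),v^a)\leq h(t).
\qedhere
\]
\end{proof}

\section{Conclusion}\label{conclusion}

\subsection{Proof of Theorem \ref{main}}

Let $I$ be the infimum of the integral on $\ca(N,M;u_0)$. This class contains
$u_0$ by Corollary \ref{cart}, and $L$ is bounded below, so $I$ is finite.
Take a minimizing sequence $(u_j)_{j\geq1}$. By coercivity,
$\int_N\|\d u_j\|\,\d t$ is bounded. Propositions \ref{compact} and \ref{lsc}
then give a map $u$ and a field $g$ over $u$ which satisfy (\ref{affine}) and
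(\ref{ineq}).

For $F\in\mN_k$, the left side of (\ref{affine}) vanishes by Corollary
\ref{cart}. Thus $g$ is closed, and $g=\Lambda(\d u)$ by Theorem
\ref{structure}. For $F=F_{\chi,U}$, (\ref{affine}) shows that $u$ inherits
(\ref{boundary}) from the $u_j$. Therefore $u\in\ca(N,M;u_0)$, and
(\ref{ineq}) reads $\int_NL(t,u,\d u)\,\d t\leq I$. \qed

\subsection{Weak continuity of minors}

The classical closure property (see \cite[Section 3.3]{GMS} and
\cite[Section 4.3]{BB}) is contained in the same argument.

\begin{prop}
Let $N$ be a ball in $\Rm^n$. If $u_j\in\ca(N,\Rm^m)$ converges almost
everywhere to $u:N\to\Rm^m$ and $\Lambda(\d u_j)\rightharpoonup g$ weakly in
$L^1$, then $u\in\ca(N,\Rm^m)$ and $g=\Lambda(\d u)$.
\end{prop}

\begin{proof}
A weakly convergent sequence in $L^1$ is uniformly integrable, so the proof
of (\ref{affine}) applies, with the standard frames. Hence $g$ is closed, and
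we conclude by Theorem \ref{structure} and Corollary \ref{cart}.
\end{proof}

\end{document}
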